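# Distributed Estimation With Sublogarithmically Many Bits: The Optimal Trade-off Between Almost Sure Convergence Rate and Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ke, Lu, Zhao, and Zhang showed that a sensor network can estimate a parameter at the almost sure rate $O(\sqrt{\ln k}/k^{(1-\nu)/2})$, $0\le\nu<1/2$, while sending $O(k^{1-\nu})$ bits in the first $k$ steps. We determine the optimal trade-off for the same observation model and the same measure of cost. Their rates can be attained with $O(\ln\ln k)$ bits when $\nu>0$, and with $O(\ln k/\ln\ln k)$ bits when $\nu=0$. The faster rate $O(\sqrt{\ln\ln k/k})$ can be attained with $O(\ln k/\ln\ln\ln k)$ bits. For Gaussian noise, this last rate and all three orders are optimal among all algorithms. For known constant measurement matrices and a range of rates that includes the fastest ones, we also find the exact leading constant, which is a gossip number of the network. Outside that range, a second constraint that depends on the dimension can take over. For a class of networks we locate this phase transition and find the constant on both sides of it.

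## 1. Introduction

In distributed estimation, a sensor may see only part of an unknown parameter and must learn the rest from its neighbors. This paper asks how many bits the network must send for every sensor to maintain a prescribed almost sure convergence rate.

With real-valued messages at every step, consensus+innovations algorithms are asymptotically efficient [11]. Sahu et al. [19] retain a mean square error of order $1/k$ with $O(k^{1/2+\zeta})$ transmissions, for any $\zeta>0$. He et al. [9] use event triggering to make the transmission frequency decay polynomially. With one bit per step, Ke et al. [13] obtain polynomial rates together with privacy guarantees, and Liu et al. [15] attain the unquantized Cramér–Rao bound over a single link. For sensors reporting to a fusion center, Fellouris [4] proves asymptotic optimality with infrequent one-bit messages, and Yilmaz et al. [20] encode additional information in the times of single pulses.

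The closest work is that of Ke, Lu, Zhao, and Zhang [12]. Their signal-comparison algorithm handles time-varying measurement matrices, martingale difference noise, and an unbounded parameter set. It sends single bits, and its receivers treat silence as information. For $0\le\nu<1/2$, it has error $O(\sqrt{\ln k}/k^{(1-\nu)/2})$ and average data rate $O(k^{-\nu})$ almost surely [12, Theorems 5.1 and 6.1]. We know of no better published trade-off for this model, and of no lower bound.

Our contributions are the following.

1. Under the assumptions of [12], we give an algorithm with the bit counts in the last column below.

   | Almost sure rate | Bits up to time $k$ in [12] | This paper |
   |---|---|---|
   | $\sqrt{\ln k}/k^{(1-\nu)/2}$, $0<\nu<1/2$ | $O(k^{1-\nu})$ | $O(\ln\ln k)$ |
   | $\sqrt{\ln k/k}$ | $O(k)$ | $O(\ln k/\ln\ln k)$ |
   | $\sqrt{\ln\ln k/k}$ | rate not obtained | $O(\ln k/\ln\ln\ln k)$ |

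2. We prove matching lower bounds for Gaussian noise whenever some sensor cannot identify the parameter alone. They hold almost surely, for almost every parameter, and for all algorithms, including interactive ones that signal through silence.

3. We determine the leading constant in several regimes and exhibit a phase transition (Theorem 6.5). For known constant matrices, we determine the cost within a factor of $3$ on every network and for every rate in the table.

Several ingredients are known. Coding by the position of a pulse is classical in synchronous communication [3, 10, 17]. We also use quantized innovations on a shrinking scale [14], iterative refinement of linear systems [16], and local tests that trigger a global update [6]. Schedules with doubly logarithmically many updates appear in online learning [1]. The new parts are the pathwise bound on triggered updates, which lets these tools reach the optimal cost, and the converse theorems.

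Section 2 states the problem, and Section 3 gives the algorithms. Sections 4 and 5 bound their error and their cost. Section 6 proves the lower bounds and the optimal trade-off. Section 7 contains examples, and Section 8 lists what remains open.

### Notation

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_\infty$ for the maximum norm, and $A^+$ for the pseudoinverse. The map $\lfloor\cdot\rceil$ rounds each entry to a nearest integer. The map $\Pi_s$ is the projection onto $\{x:\|x\|\le 2^s\}$. The relation $a_k\sim b_k$ means $a_k/b_k\to1$. The letter $C$ denotes deterministic constants that may change from line to line. Constants in almost sure $O(\cdot)$ bounds may be random.

## 2. Problem formulation

### 2.1. Graph preliminaries

The sensors $1,\dots,N$, with $N\ge2$, are the vertices of an undirected graph with $M$ edges. Each edge provides two directed *channels*.

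A *call sequence* is a finite list of channels, with repetitions allowed. Sensor $l$ *reaches* sensor $i$ in a call sequence if $l=i$, or if some subsequence forms a directed path from $l$ to $i$.

### 2.2. Problem statement

At time $k\ge1$, sensor $i$ observes
$$y_{i,k}=H_{i,k}\theta+w_{i,k}.$$
The parameter $\theta\in\mathbb R^n$ is unknown. The deterministic matrix $H_{i,k}$ is known to sensor $i$. Let $\mathcal F_k$ be generated by all noises up to time $k$. The following assumptions are those of [12], and they hold throughout.

**Assumption 2.1.** For some $\bar H,\delta>0$ and some integer $p\ge1$, we have $\|H_{i,k}\|\le\bar H$ and
$$\frac1p\sum_{t=k}^{k+p-1}\sum_{i=1}^N H_{i,t}^\top H_{i,t}\ge\delta I_n\qquad(k\ge1).$$

**Assumption 2.2.** The noises are martingale differences with respect to $\{\mathcal F_k\}$, and $\sup_{i,k}\mathbb E[\|w_{i,k}\|^\rho\mid\mathcal F_{k-1}]<\infty$ a.s. for some $\rho>2$.

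**Assumption 2.3.** The graph is connected.

An *algorithm* operates as follows. At each time $k$, each sensor puts a finite, possibly empty, bit string on each outgoing channel. The string is a measurable function of the sensor's observations so far, the strings it received before time $k$, and a random seed $U$ independent of the noise. The estimate $\hat\theta_{i,k}$ may also use the strings received at time $k$. A *message* is a nonempty string. The algorithm of [12] has this form.

Let $L_{il}(k)$ be the number of bits sent from $i$ to $l$ up to time $k$, and let $L(k)$ be the sum over all channels. The local and global average data rates of [12] are
$$B_{il}(k)=\frac{L_{il}(k)}k,\qquad B(k)=\frac{L(k)}{2Mk}.$$

**Definition 2.4.** A *target rate* with exponent $r\in(0,1/2]$ is a positive, eventually nonincreasing sequence $\varepsilon(k)$ such that
$$\varepsilon(2k)/\varepsilon(k)\to2^{-r},\qquad \sqrt{\ln\ln k/k}=O(\varepsilon(k)).$$
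An algorithm *attains* $\varepsilon$ if, for every $\theta$, almost surely
$$\max_i\|\hat\theta_{i,k}-\theta\|=O(\varepsilon(k)).\tag{2.1}$$

Fix a target rate. Put $\nu=1-2r$ and $\varepsilon_s=\varepsilon(2^s)$, and note that $\varepsilon(k)=k^{-r+o(1)}$. Define
$$\Lambda(k)=\begin{cases}\dfrac{\ln\ln k}{\ln(1/(2r))},&r<1/2,\\[3mm]\displaystyle\sum_{s\le\log_2k}\frac1{\log_2(2^s\varepsilon_s^2)},&r=1/2.\end{cases}$$
The sum starts at any index beyond which its terms are positive. In all cases $\Lambda(k)\to\infty$ and $\Lambda(k)=o(\ln k)$. For the three rows of the table, $\Lambda(k)$ is asymptotic to
$$\frac{\ln\ln k}{\ln(1/(1-\nu))},\qquad\frac{\ln k}{\ln\ln k},\qquad\frac{\ln k}{\ln\ln\ln k}.$$

**Definition 2.5.** A set $A$ of sensors is *observable* if $\bigcap_{i\in A,\,k\ge1}\ker H_{i,k}=\{0\}$. A call sequence is *complete* if, for each $i$, the sensors that reach $i$ form an observable set. The *gossip number* $g$ is the least length of a complete sequence. We also set
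$$d_i=\dim\bigcap_{k\ge1}\ker H_{i,k},\qquad d=\max_i d_i,\qquad D=\sum_i d_i.$$

**Remark 2.6.** Each sensor with $d_i>0$ must receive a call. Going up and then down a spanning tree gives a complete sequence. Hence
$$\#\{i:d_i>0\}\le g\le2(N-1).$$
If no proper subset of the sensors is observable, then $g=2(N-1)$. This is the classical one-way gossip bound [8]. To see it, consider the first call after which some sensor is reached by everyone. Each of the other $N-1$ sensors has placed a call by then, and each must still receive one.

## 3. Algorithm construction

We first describe how an integer vector is sent, and then when and what the sensors transmit.

### 3.1. The pulse code and the schedule

*Epoch* $s$ consists of the times $2^s<k\le2^{s+1}$. Our algorithms have a fixed ordered list of $G$ possible transmissions per epoch. Each carries an integer vector, of a dimension known to both ends, over one channel.

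Reserve consecutive blocks of the epoch for these transmissions. Each block has $s$ frames, and each frame has
$$K_s=\lfloor2^s/(Gs)\rfloor$$
time slots. Number the points of $\mathbb Z^m$ by $0,1,2,\dots$ in order of nondecreasing maximum norm. The number assigned to $z$ is then less than $(2\|z\|_\infty+1)^m$.

To send $z$, write its number in base $K_s$, with one digit per frame. A digit $a\ge1$ is sent as one bit in slot $a$ of its frame, and a zero digit is sent as silence. If more than $s$ digits are needed, we say that an *overflow* occurs, and the sender replaces $z$ by $0$. The zero vector costs nothing, and for every integer $b\ge1$,
$$(2\|z\|_\infty+1)^m\le K_s^b\quad\Longrightarrow\quad z\text{ costs at most }b\text{ bits}.\tag{3.1}$$

Each algorithm uses a quantization mesh $\eta_s\ge2^{-s/2}$ for which $b_s:=\log_2(\varepsilon_s/\eta_s)\to\infty$. Choose $s_1\ge2$ so that $K_s\ge2$ and $b_s\ge1$ for all $s\ge s_1$. The *scheduled* epochs are $s_1<s_2<\cdots$, where
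$$s_{j+1}=\min\{s>s_j:\varepsilon_s\le b_{s_j}\eta_{s_j}\}.\tag{3.2}$$
Let $J(k)=\#\{j:2^{s_j}\le k\}$. Before epoch $s_1$, the sensors are silent and output $0$.

At the start of epoch $s$, sensor $i$ knows
$$R_{i,s}=2^{-s}\sum_{t\le2^s}H_{i,t}^\top H_{i,t},\qquad z_{i,s}=2^{-s}\sum_{t\le2^s}H_{i,t}^\top y_{i,t}.$$

### 3.2. The algorithm for the general model

Fix a rooted spanning tree. Setting it up costs finitely many bits, once. We use two operations.

- In a *summation*, each nonroot sensor adds its own integer vector to those received from its children and sends the result to its parent.
- In a *broadcast*, the root's vector is forwarded down the tree. The root itself uses the vector that it actually sent, so all sensors agree even after an overflow.

Set
$$q=\Big\lfloor\tfrac12\sqrt{n(n+3)\nu}\Big\rfloor+1,\qquad \eta_s=2^{-s/2},\qquad\gamma_s=(\eta_s/\varepsilon_s)^{1/q},\qquad G=2(N-1)(q+1).$$

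**Algorithm 1.** All sensors hold a common vector $x_s$, with $x_{s_1}=0$. During epoch $s$ they output $x_s$ and do the following.

- **Test.** If $s$ is not scheduled, sensor $i$ raises a flag when $\|z_{i,s}-R_{i,s}x_s\|>\varepsilon_s$. The flags are summed, and the root broadcasts $1$ if the sum is positive and $0$ otherwise. The epoch is *active* if it is scheduled or if $1$ is broadcast. In an inactive epoch, $x_{s+1}=x_s$.

- **Refinement.** In an active epoch, put $x^0=x_s$. For $u=1,\dots,q$, let $h_u=\varepsilon_s\gamma_s^u$ and carry out three steps.

  1. By a summation, the root obtains
  $$f^u=\sum_i\big\lfloor(z_{i,s}-R_{i,s}x^{u-1})/h_u\big\rceil.$$
  When $u=1$, the upper triangular entries of $\lfloor R_{i,s}/\gamma_s\rceil$ are appended to the same vector. Thus the root also obtains $\hat R=\gamma_s\sum_i\lfloor R_{i,s}/\gamma_s\rceil$.
  2. The root broadcasts $\Delta^u=\lfloor\hat R^+f^u\rceil$.
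  3. Every sensor sets $x^u=x^{u-1}+h_u\Delta^u$.

- **Update.** At the end of an active epoch, $x_{s+1}=\Pi_s(x^q)$.

**Remark 3.1.** The sensors need no knowledge of $\bar H$, $\delta$, $p$, the noise moments, the size of $\theta$, or the other sensors' matrices. Like the algorithm of [12], Algorithm 1 uses a common clock and reliable links. Unlike that algorithm, it uses a spanning tree and decodes the positions of individual pulses. Unknown delays with a known bound $\tau$ are harmless: stretch each slot to $\tau+1$ steps, which only multiplies $G$ by a constant.

### 3.3. The algorithm for known constant matrices

Suppose that $H_{i,k}=H_i$, that all $H_i$ are known when the algorithm is designed, and that $d\ge1$. Put $R_i=H_i^\top H_i$, and give row $a$ of $R_i$ the label $(i,a)$.

Fix a complete call sequence of length $G=g$, and route the labels along it once, offline. Initially each sensor holds its own labels. In each call, the sender passes a minimal set of labels that enlarges the receiver's row span to the sum of the two sensors' row spans.

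By induction, a sensor's row span is the sum of the row spaces of the sensors that have reached it. So every sensor ends with rows spanning $\mathbb R^n$. Each label received raises the receiver's rank by one. If call $c$ passes $n_c$ labels, it follows that
$$n_c\le d,\qquad\sum_c n_c=D.\tag{3.3}$$

We use one of the two meshes
$$\text{(I)}\quad\eta_s=2^{-s/2},\qquad\qquad\text{(II)}\quad\eta_s=\max\{2^{-s/2},\,s^22^{-s/d}\varepsilon_s\}.$$

**Algorithm 2.** Sensor $i$ has a register $v_{i,s}\in\mathbb R^n$, initially $0$. Every holder of the label $(i,a)$ keeps a copy of entry $a$ of this register. Epoch $s$ proceeds as follows.

- **Output.** Each sensor outputs the least squares solution of the equations $(R_lx)_a=(v_{l,s})_a$, where $(l,a)$ runs over the labels it holds.
- **Test.** Sensor $i$ *refreshes* if $s$ is scheduled or if $\|\Pi_s(z_{i,s})-v_{i,s}\|>\varepsilon_s$. In that case $\Delta_i=\lfloor(\Pi_s(z_{i,s})-v_{i,s})/\eta_s\rceil$. Otherwise $\Delta_i=0$.
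- **Update.** Each call carries the entries of $\Delta_1,\dots,\Delta_N$ that correspond to its labels. Registers and copies are updated by $v_{i,s+1}=v_{i,s}+\eta_s\Delta_i$.

The projection gives the deterministic bounds $\|v_{i,s}\|\le C2^s$ and $\|\Delta_i\|\le C2^{3s/2}$, with $C$ independent of $\theta$. We take $s_1$ large enough that Algorithm 2 never overflows.

## 4. Convergence analysis

Define the noise terms
$$\xi_{i,s}=z_{i,s}-R_{i,s}\theta=2^{-s}\sum_{t\le2^s}H_{i,t}^\top w_{i,t},\qquad\xi_s=\sum_i\|\xi_{i,s}\|.$$
By Lemma A.2(a),
$$\xi_s=O\big(\sqrt{2^{-s}\ln s}\big)=O(\varepsilon_s)\quad\text{a.s.}\tag{4.1}$$
We begin with a deterministic estimate for one epoch of Algorithm 1.

**Lemma 4.1.** Let $e_s=\|x_s-\theta\|$. There are deterministic $C$ and $s_*$ such that, for $s\ge s_*$,
$$e_{s+1}\le C(\varepsilon_s+\xi_s)\qquad\text{if $s$ is inactive},\tag{4.2}$$
$$e_{s+1}\le C\Big(\frac{\eta_s}{\varepsilon_s}e_s+\eta_s+\xi_s\Big)\qquad\text{if $s$ is active}.\tag{4.3}$$
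If also $\xi_s\le2^s$, then every integer sent during refinement has absolute value at most
$$C\big(\gamma_s^{-1}(1+e_s/\varepsilon_s)+\xi_s/\eta_s\big).\tag{4.4}$$

*Proof.* Take $s$ so large that $2^s\ge\max\{p,\|\theta\|\}$ and the flag counts cannot overflow. Assumption 2.1 gives $R:=\sum_iR_{i,s}\ge(\delta/2)I_n$. For every $x$,
$$z_{i,s}-R_{i,s}x=R_{i,s}(\theta-x)+\xi_{i,s}.\tag{4.5}$$
In an inactive epoch no flag is raised. Summing (4.5) over $i$ then gives $\|R(\theta-x_s)\|\le N\varepsilon_s+\xi_s$, which proves (4.2).

For an active epoch, first consider the computation in which all integers are conveyed exactly. We have $\|\hat R-R\|\le Nn\gamma_s$ and $\gamma_s\to0$. Hence $\hat R$ is invertible with $\|\hat R^{-1}\|\le4/\delta$ for large $s$. By (4.5),
$$x^u-\theta=\hat R^{-1}(\hat R-R)(x^{u-1}-\theta)+\hat R^{-1}\sum_i\xi_{i,s}+\chi_u,$$
where the rounding error satisfies $\|\chi_u\|\le Ch_u$. Put $h_0=\varepsilon_s$, so that $h_u=\gamma_sh_{u-1}$. Induction gives
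$$\|x^u-\theta\|\le C(\gamma_s^ue_s+h_u+\xi_s),\qquad0\le u\le q.\tag{4.6}$$
Now $h_q=\eta_s$, and $\Pi_s$ does not increase the distance to $\theta$. This proves (4.3) for the exact computation.

The integers describing the matrices are bounded by $C/\gamma_s$. The other integers in pass $u$ are bounded by $C(1+(\|x^{u-1}-\theta\|+\xi_s)/h_u)$. Together with (4.6) and $h_u\ge\eta_s$, this gives (4.4).

It remains to treat overflow. The projection ensures $e_s\le2^s+\|\theta\|$. If $\xi_s\le2^s$, then (4.4) is at most $C2^{3s/2}$, whereas $K_s^s\ge2^{s^2/2}$ for large $s$. So no overflow occurs, and the actual computation is the exact one. If $\xi_s>2^s$, then $e_{s+1}\le2^s+\|\theta\|\le2\xi_s$, and (4.3) holds regardless of overflow. ∎

**Theorem 4.2.** Algorithm 1 attains $\varepsilon$. In the setting of Section 3.3, so does Algorithm 2, with either mesh. If in addition $\sup_{i,k}\mathbb E\|w_{i,k}\|^2<\infty$, both algorithms satisfy $\mathbb E\|\hat\theta_{i,k}-\theta\|^2=O(\varepsilon(k)^2)$.

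*Proof.* We have $\eta_s/\varepsilon_s\to0$, and $\varepsilon_s/\varepsilon_{s+1}$ is bounded. For Algorithm 1, Lemma 4.1 therefore gives, beyond a deterministic index,
$$\frac{e_{s+1}}{\varepsilon_{s+1}}\le\frac12\,\frac{e_s}{\varepsilon_s}+C\Big(1+\frac{\xi_s}{\varepsilon_s}\Big).\tag{4.7}$$
By (4.1), $e_s=O(\varepsilon_s)$ a.s.

For Algorithm 2 and large $s$, we have $\|\Pi_s(z_{i,s})-R_i\theta\|\le\xi_s$. The new register is within $\sqrt n\,\eta_s$ of $\Pi_s(z_{i,s})$ after a refresh, and within $\varepsilon_s$ of it otherwise. Hence
$$\|v_{i,s+1}-R_i\theta\|\le C(\varepsilon_s+\xi_s).\tag{4.8}$$
Each output solves a least squares problem with a fixed matrix of full column rank. So the errors in epoch $s+1$ obey a bound of the same form.

For $k$ in epoch $s$, we have $\varepsilon_s\le C\varepsilon(k)$. This proves (2.1) for both algorithms.

Under the additional moment condition, orthogonality of martingale differences gives $\mathbb E\xi_s^2=O(2^{-s})$. Taking $L^2$ norms in (4.7) and (4.8) proves the last claim. ∎

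## 5. Communication cost

The tests protect the estimates against unusually large noise. The next two theorems show that they do so without affecting the leading term of the cost.

**Theorem 5.1.** For Algorithm 1, almost surely,
$$L_{il}(k)\le(2q-1+o(1))\Lambda(k),\qquad L(k)\le\big((3q-1)(N-1)+o(1)\big)\Lambda(k).$$
In particular, all local and global average data rates are $O(\Lambda(k)/k)$. If $n(n+3)\nu<4$, then $L(k)\le(2(N-1)+o(1))\Lambda(k)$.

*Proof.* We first count the active epochs. By (4.3) and $e_s=O(\varepsilon_s)$, active epochs $s'$ satisfy $e_{s'+1}=O(\eta_{s'}+\xi_{s'})$.

Let $s$ be active but not scheduled, and let $s'$ be the preceding active epoch. Then $x_s=x_{s'+1}$, and some flag was raised in epoch $s$. By (4.5),
$$\varepsilon_s<\bar H^2e_s+\xi_s=O(\eta_{s'}+\xi_{s'}+\xi_s).$$
Lemma A.3 shows that only $o(J(k))$ such epochs begin by time $k$. Lemma A.1 gives $J(k)\sim\Lambda(k)$.

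Next we count the bits in an active epoch. By (4.1) and (4.4), the integers sent are bounded by
$$O\big(\gamma_s^{-1}+\sqrt{\ln s}\big)\le2^{(\nu/(2q)+o(1))s}.$$
Since $K_s=2^{(1-o(1))s}$, (3.1) shows that a vector of dimension $m$ eventually costs at most $\lfloor m\nu/(2q)\rfloor+1$ bits.

The choice of $q$ gives $4q^2>n(n+3)\nu$, and hence also $2q>n\nu$. The first upward vector has dimension $n(n+3)/2$, so it costs at most $q$ bits. All other refinement vectors have dimension $n$ and cost at most one bit. Refinement thus costs at most $2q-1$ bits on each upward channel and $q$ bits on each downward channel.

For large $s$, the test costs nothing in scheduled or inactive epochs. In each of the remaining $o(J(k))$ epochs, it costs at most one bit per channel. Summing gives the two bounds. Finally, $q=1$ when $n(n+3)\nu<4$. ∎

**Theorem 5.2.** For Algorithm 2 with mesh (I), almost surely,
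$$L(k)\le(g+\nu D/2+o(1))\Lambda(k).$$
With mesh (II), almost surely,
$$L(k)\le(g+o(1))\cdot\begin{cases}\Lambda(k),&d\nu\le2,\\[1mm]\dfrac{\ln\ln k}{\ln(1+1/(dr))},&d\nu>2.\end{cases}$$

*Proof.* Both meshes are eventually nonincreasing. Suppose that sensor $i$ refreshes in a large unscheduled epoch $s$, and that it last refreshed in epoch $s'$. Then
$$\varepsilon_s<\|\Pi_s(z_{i,s})-v_{i,s}\|\le\xi_s+\xi_{s'}+\sqrt n\,\eta_{s'}.$$
Apply Lemma A.3 to each sensor. It follows that at most $(1+o(1))J(k)$ epochs contain a message by time $k$.

By (4.1) and (4.8), the integers sent are $O(\varepsilon_s/\eta_s)$.

For mesh (I), this is at most $2^{(\nu/2+o(1))s}$. So call $c$ eventually costs at most $1+n_c\nu/2$ bits. The first bound follows from (3.3) and Lemma A.1.

For mesh (II), the integers are $O(2^{s/d}/s^2)$. Since $n_c\le d$, each vector $z$ sent satisfies
$$(2\|z\|_\infty+1)^{n_c}=O(2^s/s^2)=o(K_s).$$
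Thus each call eventually costs at most one bit. If $r=1/2$, the two meshes eventually agree. If $r<1/2$, then $b_s/s\to\min\{\nu/2,1/d\}$. In both cases Lemma A.1 gives the stated asymptotics of $J(k)$. ∎

## 6. Trade-off between convergence rate and communication cost

There are two obstacles to communicating less. Old observations are not accurate enough, so new ones must spread through the network regularly. Also, a bit sent at time $t$ conveys only about $\ln t$ nats, even when its timing is used. We turn each obstacle into a lower bound.

By *Gaussian noise* we mean that the $w_{i,k}$ are independent over $i$ and $k$, with law $\mathcal N(0,\sigma^2I)$ and $\sigma>0$. "Almost every $\theta$" refers to Lebesgue measure. The algorithms in this section may depend on all the measurement matrices.

In asynchronous systems, information travels only along chains of messages [2]. With a common clock this fails, because silence is informative [7]. The next lemma shows that, when few messages are sent, silence can only select among boundedly many alternatives.

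**Lemma 6.1.** Fix an algorithm and times $t<t'$. There is a list of at most $C_0$ random vectors, with $C_0$ depending only on the graph, that has the following properties.

1. Each vector is a function of $U$, all observations up to time $t$, and the observations during $(t,t']$ of a deterministic unobservable set of sensors.
2. Whenever fewer than $g$ messages are sent during $(t,t']$, some estimate $\hat\theta_{i,t'}$ is on the list.

*Proof.* Let $c=(c_e)$ assign a nonnegative integer quota to each channel. Define a *censored run* of the algorithm on the same observations and seed. It agrees with the real run up to time $t$. Afterwards, channel $e$ delivers its first $c_e$ messages and replaces all later ones by silence.

Let $X_{i,c}$ be the output of sensor $i$ at time $t'$ in this run. Let $A_{i,c}$ consist of $i$ and the senders of the channels with positive quota. Among the observations after time $t$, only those of $A_{i,c}$ can affect $X_{i,c}$. List all $X_{i,c}$ for which $\sum_ec_e<g$ and $A_{i,c}$ is unobservable. This gives property 1, and $g\le2N-2$ bounds the length of the list.

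Now suppose that the real run sends fewer than $g$ messages during $(t,t']$. Call such a message *relevant to $i$* if it starts a chain of messages in this interval that ends at $i$. In a chain, times increase strictly and each message is sent by the receiver of the previous one.

Listed in time order, the messages form a call sequence that is too short to be complete. So there is a sensor $i$ such that $i$ and the senders of the messages relevant to $i$ form an unobservable set. Fix this $i$, and let $c_e$ be the number of relevant messages on channel $e$. Then $X_{i,c}$ is on the list.

We claim that, during $(t,t']$, the censored run delivers exactly the relevant messages of the real run. Assume that this holds before time $\tau$, and consider a channel $e$ with sender $l$.

- If $e$ has no relevant message at a time $\ge\tau$, its quota is exhausted. It delivers nothing, as required.
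- Otherwise, every message that $l$ received during $(t,\tau)$ in the real run is relevant. So $l$ has the same inputs in both runs and emits the same string at time $\tau$. The quota is not exhausted, so the string is delivered. If the string is nonempty, it is relevant, because any message preceding a relevant one on the same channel is relevant.

This proves the claim. All messages to $i$ in the interval are relevant, so $\hat\theta_{i,t'}=X_{i,c}$. ∎

**Theorem 6.2.** Let the noise be Gaussian. For every algorithm and almost every $\theta$, almost surely on the event (2.1),
$$\liminf_{k\to\infty}L(k)/\Lambda(k)\ge g.$$

*Proof.* Give $\theta$ the prior $\mathcal N(0,I_n)$, independent of $U$ and the noise. By Fubini's theorem, it suffices to prove the claim under the joint law.

Let $\mathcal Y_k$ be generated by $U$ and all observations up to time $k$. Given $\mathcal Y_k$, the law of $\theta$ is $\mathcal N(\mu_k,\Sigma_k)$, where
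$$\Sigma_k^{-1}=I_n+\sigma^{-2}\sum_{t\le k}\sum_iH_{i,t}^\top H_{i,t},\qquad\frac{c_1}kI_n\le\Sigma_k\le\frac{c_2}kI_n\tag{6.1}$$
for some $c_1,c_2>0$. Moreover, $\mu_k-\theta=\Sigma_k(\sigma^{-2}\sum_{t\le k}\sum_iH_{i,t}^\top w_{i,t}-\theta)$. So (4.1) gives
$$\|\mu_{2^s}-\theta\|=O\big(\sqrt{2^{-s}\ln s}\big)=O(\varepsilon_s)\quad\text{a.s.}\tag{6.2}$$

Fix $\beta>0$. Starting from a large power of two $t_1$, let $t_{j+1}$ be the least power of two greater than $t_j$ with
$$\varepsilon(t_{j+1})\le\beta/\sqrt{t_j}.$$
By Lemma A.1, $\#\{j:t_j\le k\}\sim\Lambda(k)$ for every choice of $\beta$.

For an integer $Q\ge1$, let $E_j\in\mathcal Y_{t_{j+1}}$ be the event that fewer than $g$ messages are sent during $(t_j,t_{j+1}]$ and
$$\max_i\|\hat\theta_{i,t_{j+1}}-\mu_{t_{j+1}}\|\le Q\varepsilon(t_{j+1}).$$

Take a vector $X$ from the list of Lemma 6.1 for this interval, and let $A$ be its unobservable set. Choose a unit vector $v$ with $H_{i,t}v=0$ for all $i\in A$ and all $t$. Condition on $\mathcal Y_{t_j}$ and on the observations of $A$ in the interval. Then $X$ is fixed, and $\theta$ is Gaussian with a precision matrix $P$ satisfying
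$$v^\top Pv=v^\top\Sigma_{t_j}^{-1}v\le t_j/c_1.$$
By the Cauchy–Schwarz inequality, the conditional variance of $v^\top\theta$ is $v^\top P^{-1}v\ge c_1/t_j$. Bounding the Gaussian density gives
$$\mathbb P\big(\|X-\theta\|\le(Q+1)\varepsilon(t_{j+1})\,\big|\,\mathcal Y_{t_j}\big)\le(Q+1)\beta/\sqrt{c_1}.$$

On $E_j$, either this event occurs for some listed $X$, or $\|\mu_{t_{j+1}}-\theta\|>\varepsilon(t_{j+1})$. By (6.1) and Chebyshev's inequality,
$$\mathbb P(E_j\mid\mathcal Y_{t_j})\le\frac{C_0(Q+1)\beta}{\sqrt{c_1}}+\frac{nc_2}{t_{j+1}\varepsilon(t_{j+1})^2}.$$
The last term tends to zero. The strong law for bounded martingale differences now yields
$$\limsup_{m\to\infty}\frac1m\sum_{j\le m}\mathbf 1_{E_j}\le\frac{C_0(Q+1)\beta}{\sqrt{c_1}}\quad\text{a.s.}$$

Let $\Omega_Q$ be the event that $\max_i\|\hat\theta_{i,2^s}-\mu_{2^s}\|\le Q\varepsilon_s$ for all large $s$. This event does not depend on $\beta$. On $\Omega_Q$, every late interval for which $E_j$ fails contains at least $g$ messages. Hence, almost surely on $\Omega_Q$,
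$$\liminf_k L(k)/\Lambda(k)\ge g\big(1-C_0(Q+1)\beta/\sqrt{c_1}\big).$$
Let $\beta\to0$ along a sequence. By (6.2), the events $\Omega_Q$ cover (2.1) up to a null set. ∎

The proof counts messages, so the bound also holds for real-valued messages. The second lower bound counts bits. It uses a volume argument of the kind familiar from universal coding [18].

**Theorem 6.3.** Let the noise have any law that does not depend on $\theta$. Suppose that $d_i\ge1$, and let $L_i(k)$ be the number of bits received by sensor $i$ up to time $k$. For every algorithm and almost every $\theta$, almost surely on the event (2.1),
$$\liminf_{k\to\infty}\frac{L_i(k)}{\ln\ln k}\ge\frac1{\ln(1+1/(d_ir))}\ge d_ir.$$

*Proof.* Write $\theta=\theta'+\theta''$, where $\theta'$ is the orthogonal projection of $\theta$ onto $\bigcap_k\ker H_{i,k}$. Fix $\theta''$, the seed, and the whole noise sequence. By Fubini's theorem, it suffices to prove the claim for almost every $\theta'$.

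The observations of sensor $i$ do not depend on $\theta'$. So its output at time $k$ is determined by its *transcript*, the ordered list of triples (time, sender, bit) that it has received.

Fix $\alpha\in(0,r/2)$, and choose $c\in(0,1)$ with $2Nc\sum_{t\ge1}t^{-1-\alpha}=1/2$. Give a transcript with times $\tau_1\le\dots\le\tau_m$ the weight $\prod_{u\le m}c\,\tau_u^{-1-\alpha}$. The weights of all transcripts sum to at most $\sum_{m\ge0}2^{-m}=2$. Therefore at most $2k^{d_i(r-2\alpha)}$ transcripts have weight at least $k^{-d_i(r-2\alpha)}$.

The set of $\theta'$ for which one of these transcripts gives an error of at most $k^{-(r-\alpha)}$ at time $k$ has volume $O(k^{-d_i\alpha})$. These volumes are summable over powers of two. On (2.1), the error is eventually at most $k^{-(r-\alpha)}$. By the Borel–Cantelli lemma, for almost every $\theta'$ satisfying (2.1), the actual transcript has weight less than $k^{-d_i(r-2\alpha)}$ at all large powers of two $k$.

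Let $\tau_1\le\tau_2\le\cdots$ now denote the actual arrival times of the bits. For those $k$, we have shown that
$$\sum_{u:\tau_u\le k}\big((1+\alpha)\ln\tau_u+\ln(1/c)\big)>d_i(r-2\alpha)\ln k.\tag{6.3}$$
In particular, infinitely many bits arrive, and $\tau_m\to\infty$. Put $S_m=\sum_{u\le m}\ln\tau_u$, so that $m=o(S_m)$. Applying (6.3) to the power of two in $[\tau_{m+1}/2,\tau_{m+1})$ gives
$$\ln\tau_{m+1}\le\Big(\frac{1+\alpha}{d_i(r-2\alpha)}+o(1)\Big)S_m.$$
Letting $\alpha\to0$ along a sequence, we obtain $\limsup_mS_{m+1}/S_m\le1+1/(d_ir)$.

If $L_i(k)=m$, then $k<\tau_{m+1}$. Hence
$$\ln\ln k\le\ln S_{m+1}\le(1+o(1))\,m\ln(1+1/(d_ir)).\qquad∎$$

The restriction on $\varepsilon$ in Definition 2.4 is also necessary.

**Proposition 6.4.** Let the noise be Gaussian. For every algorithm, every $i$, and almost every $\theta$,
$$\limsup_{k\to\infty}\sqrt{k/\ln\ln k}\,\|\hat\theta_{i,k}-\theta\|>0\quad\text{a.s.}$$

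*Proof.* Use the prior and notation from the proof of Theorem 6.2. Take an integer $m$ with $2^m\ge2c_2/c_1$, and put $k_j=2^{mj}$. Given $\mathcal Y_{k_j}$, the vector $\mu_{k_{j+1}}$ is Gaussian with covariance
$$\Sigma_{k_j}-\Sigma_{k_{j+1}}\ge\frac{c_1}{2k_j}I_n.$$
So the event
$$\|\mu_{k_{j+1}}-\hat\theta_{i,k_j}\|\ge\sqrt{c_1\ln j/(2k_j)}$$
has conditional probability at least $\mathbb P(\mathcal N(0,1)\ge\sqrt{\ln j})$. These numbers are not summable. By the conditional Borel–Cantelli lemma, the event occurs infinitely often almost surely.

By (6.2), $W=\limsup_s\sqrt{2^s/\ln s}\,\|\mu_{2^s}-\theta\|$ is finite. The triangle inequality shows that the limit superior in the statement is at least $\sqrt{c_1/2}-2^{-m/2}W$. Let $m\to\infty$. ∎

We can now state the trade-off. Say that the *optimal cost is $f(k)$* if both of the following hold:

- Some algorithm attains $\varepsilon$ with $L(k)\le(1+o(1))f(k)$ a.s. for every $\theta$.
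- Every algorithm attaining $\varepsilon$ has $L(k)\ge(1-o(1))f(k)$ a.s. for almost every $\theta$.

**Theorem 6.5.** Let the noise be Gaussian, let $d\ge1$, and let $\varepsilon$ be a target rate with exponent $r=(1-\nu)/2$.

(a) The least possible order of $L(k)$ is $\Lambda(k)$, and Algorithm 1 achieves it.

(b) If no proper subset of the sensors is observable and $n(n+3)\nu<4$, the optimal cost is $2(N-1)\Lambda(k)$, and Algorithm 1 achieves it.

(c) Suppose that the measurement matrices are constant and known. If $d\nu\le2$, the optimal cost is $g\Lambda(k)$. For every $r$, Algorithm 2 with mesh (I) is asymptotically optimal within a factor $1+1/(2r)$. This factor is at most $3$ when $\nu\le1/2$.

(d) Suppose that the measurement matrices are constant and known, that exactly $g$ sensors have $d_i>0$, and that all of these have $d_i=d$. Then, for every $r<1/2$, the optimal cost is
$$\frac{g\,\ln\ln k}{\ln\min\Big\{\dfrac1{2r},\ 1+\dfrac1{dr}\Big\}}.$$

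*Proof.* Since $d\ge1$, we have $g\ge1$. Parts (a) and (b) follow from Theorems 4.2, 5.1, and 6.2, together with Remark 2.6.

The first claim of (c) follows from Theorem 5.2 with mesh (II) and Theorem 6.2. For the second, the two lower bounds give
$$\liminf_k L(k)/\Lambda(k)\ge\max\{g,\ r\nu D\}.$$
Here, for $r<1/2$, we summed Theorem 6.3 over the sensors and used $\ln(1/(2r))\ge\nu$. Mesh (I) has constant $g+\nu D/2$, which is at most $1+1/(2r)$ times this maximum.

For (d), Theorem 6.2 gives the lower bound with $1/(2r)$. Summing Theorem 6.3 over the $g$ sensors with $d_i=d$ gives the lower bound with $1+1/(dr)$. Mesh (II) matches the larger of the two, because $1/(2r)\le1+1/(dr)$ is equivalent to $d\nu\le2$. ∎

## 7. Examples

**The network of [12, Section 7].** This network has eight sensors and twelve edges, and the noise is Gaussian. Odd sensors observe the first coordinate of $\theta\in\mathbb R^2$, and even sensors observe the second. Thus every $d_i$ equals $1$.

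Using the edges $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$ in both directions gives a complete call sequence, so $g=8$. By Theorem 6.5(c), the optimal cost is $8\Lambda(k)$ for every target rate. For the rate $\sqrt{\ln k}/k^{3/8}$, the bound of [12] is $B(k)=O(k^{-1/4})$, whereas the optimum is
$$B(k)\sim\frac{\ln\ln k}{3k\ln(4/3)}.$$

**A phase transition.** On any connected graph, let $H_1=I_n$ and let all other $H_i$ vanish. Then $g=N-1$ and $d=n$, so Theorem 6.5(d) applies. For $0<\nu<1$, the optimal cost is
$$\frac{(N-1)\ln\ln k}{\ln\frac1{1-\nu}}\quad\text{if }\nu\le\frac2n,\qquad\qquad\frac{(N-1)\ln\ln k}{\ln\big(1+\frac2{n(1-\nu)}\big)}\quad\text{if }\nu>\frac2n.$$
In the first regime the dimension has no effect on the cost. In the second, the cost grows linearly as $n\to\infty$.

In this example at least $(r-o(1))\,n(N-1)\ln\ln k$ bits are needed. Since $q\le n+1$ in Theorem 5.1, Algorithm 1 has the optimal worst-case dependence on both $n$ and $N$ for each fixed $r<1/2$.

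## 8. Conclusion

Under the assumptions of [12], every target rate can be attained with average data rate $O(\Lambda(k)/k)$, where $\Lambda(k)=o(\ln k)$. For Gaussian noise this order is optimal whenever some sensor cannot identify the parameter alone. In the cases of Theorem 6.5(b)–(d), the leading constant is determined as well, or bounded within the stated factor.

The exact constant remains open for general networks with $d\nu>2$, and for locally known matrices outside case (b). Our results are asymptotic and rely on reliable links. It would be useful to know how the trade-off changes when pulses can be lost or inserted.

## Appendix A. Lemmas

**Lemma A.1.** Let $b_s=\log_2(\varepsilon_s/\eta_s)$, and let $\omega_s>0$ satisfy $\log_2\omega_s=o(b_s)$. Define
$$s_{j+1}=\min\{s>s_j:\varepsilon_s\le\omega_{s_j}\eta_{s_j}\},\qquad J(k)=\#\{j:2^{s_j}\le k\}.$$

(a) If $b_s/s\to a>0$, then $J(k)\sim\ln\ln k/\ln(1+a/r)$.

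(b) If $\eta_s=2^{-s/2}$ for large $s$, then $J(k)\sim\Lambda(k)$.

*Proof.* In both cases $b_s\to\infty$. The index $s_{j+1}$ is the first $s>s_j$ for which $\log_2(\varepsilon_{s_j}/\varepsilon_s)\ge b_{s_j}-\log_2\omega_{s_j}$. Since $\log_2(\varepsilon_s/\varepsilon_{s+1})\to r$, we get
$$s_{j+1}-s_j\sim b_{s_j}/r.$$
In case (a), this gives $s_{j+1}/s_j\to1+a/r$. Hence $\ln s_j\sim j\ln(1+a/r)$, as required.

For $r<1/2$, case (b) is case (a) with $a=1/2-r$. For $r=1/2$, we have $b_{s+1}-b_s\to0$. So $b_s/b_{s_j}\to1$ uniformly over $s_j\le s<s_{j+1}$, and
$$\sum_{s_j\le s<s_{j+1}}\frac1{2b_s}\to1.$$
Since $2b_s=\log_2(2^s\varepsilon_s^2)$, summing over $j$ proves the claim. ∎

**Lemma A.2.** The following hold almost surely.

(a) $\xi_s=O(\sqrt{2^{-s}\ln s})$.

(b) For any given deterministic integers $0\le s_1<s_2<\cdots$, the variables $Y_j=2^{s_j/2}\sum_{s\ge s_j}\xi_s$ satisfy $\sum_{j\le m}Y_j=O(m)$.

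*Proof.* Multiply $w_{i,t}$ by the indicator of $\{\mathbb E[\|w_{i,t}\|^\rho\mid\mathcal F_{t-1}]\le Q\}$. The new noises are martingale differences. They all agree with the original ones on an event whose probability tends to one as $Q\to\infty$. We may therefore assume a deterministic bound on the conditional $\rho$th moments.

(a) We use Freedman's inequality [5]. It states that if a martingale $Z$ starts at zero, has increments bounded in absolute value by $a$, and has conditional variances summing to at most $V$ up to time $k$, then
$$\mathbb P(|Z_k|\ge x)\le2\exp\Big(-\frac{x^2}{2(V+ax)}\Big).$$

Let $X_t$ be one coordinate of $H_{i,t}^\top w_{i,t}$. Choose $\alpha\in(1/\rho,1/2)$, and put $X_t'=X_t\mathbf 1\{|X_t|\le t^\alpha\}$. Since $\sum_tt^{-\alpha\rho}<\infty$, almost surely $X_t'=X_t$ for all large $t$. Also,
$$|\mathbb E[X_t'\mid\mathcal F_{t-1}]|\le Ct^{-\alpha(\rho-1)}\le Ct^{-1/2},$$
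so these conditional means sum to $O(\sqrt k)$.

Apply Freedman's inequality to the centered $X_t'$, with $k=2^s$, $a=2k^\alpha$, $V=Ck$, and $x=C'\sqrt{k\ln s}$. For large $C'$, the resulting probability is $O(s^{-2})$. The Borel–Cantelli lemma proves (a).

(b) For $u\ge0$, define
$$\zeta_u=2^{-u/2}\sum_i\Big\|\sum_{2^{u-1}<t\le2^u}H_{i,t}^\top w_{i,t}\Big\|.$$
Then $\mathbb E[\zeta_u^2\mid\mathcal F_{\lfloor2^{u-1}\rfloor}]\le C$ and $\xi_s\le2^{-s}\sum_{u\le s}2^{u/2}\zeta_u$. Exchanging the order of summation gives $Y_j\le2\sum_u2^{-|u-s_j|/2}\zeta_u$. Thus
$$\sum_{j\le m}Y_j\le2\sum_ua_{m,u}\zeta_u,\qquad a_{m,u}:=\sum_{j\le m}2^{-|u-s_j|/2}.$$

Since $\sum_{u\in\mathbb Z}2^{-|u|/2}<6$, we have $a_{m,u}\le6$ and $\sum_ua_{m,u}\le6m$. Split each $\zeta_u$ into its conditional mean and a martingale difference. The conditional means contribute at most $Cm$. The martingale part has variance at most $C\sum_ua_{m,u}^2\le Cm$, so it exceeds $m$ with probability $O(1/m)$.

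The Borel–Cantelli lemma proves (b) along powers of two. Since $\sum_{j\le m}Y_j$ is nondecreasing in $m$, the bound extends to all $m$. ∎

**Lemma A.3.** Let $\eta_s\ge2^{-s/2}$ be eventually nonincreasing, with $b_s\to\infty$, and use the schedule (3.2). Let $\mathcal S$ be a random set of unscheduled epochs after $s_1$. For $s\in\mathcal S$, let $s'$ be the last earlier epoch that is scheduled or belongs to $\mathcal S$. Suppose that, almost surely,
$$\varepsilon_s=O(\eta_{s'}+\xi_{s'}+\xi_s)\qquad\text{along }\mathcal S.$$
Then $\#\{s\in\mathcal S:2^s\le k\}=o(J(k))$ a.s.

*Proof.* Fix a sample path, and let $W>0$ be the constant in the hypothesis. Take $j$ large, so that in particular $b_{s_j}\ge2W$.

For $s\in\mathcal S\cap(s_j,s_{j+1})$, we have $s'\ge s_j$ and $\eta_{s'}\le\eta_{s_j}$. By (3.2), we also have $\varepsilon_s>b_{s_j}\eta_{s_j}$. Therefore
$$\xi_{s'}+\xi_s\ge\Big(\frac{b_{s_j}}W-1\Big)\eta_{s_j}\ge\frac{b_{s_j}}{2W}2^{-s_j/2}.$$
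Each epoch occurs at most once as $s$ and at most once as $s'$. Summing over $s$ gives
$$\#\big(\mathcal S\cap(s_j,s_{j+1})\big)\le4WY_j/b_{s_j}.$$
By Lemma A.2(b) and $b_{s_j}\to\infty$, the sum of the right side over $j\le m$ is $o(m)$. Take $m=J(k)$. ∎
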